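# Uniqueness and Jacobian rank for bilinear tensor least squares problems with matrix unknowns

Claude

*Autonomous unpublished manuscript*

**Summary**

The bilinear least squares problem $X^TA_iY\approx B_i$, $i=1,\dots,l$, is considered, where the unknowns are an $m\times p$ and an $n\times q$ matrix. We ask whether one linear constraint removes all indeterminacy as soon as the problem is overdetermined, that is, for $l\ge m/q+n/p$. For exact data generated by fixed matrices of full column rank, and for almost every tensor, the answer is yes, except when $l=2$ and $m=n=p=q\ge2$. Outside this family, the global minimizer also remains unique under small perturbations. The generic rank of the Jacobian at such matrices is determined in all dimensions. The uniqueness theorem is extended to any number of unknown matrices under an explicit condition on their sizes.

**KEYWORDS**

bilinear regression, bilinear tensor least squares problem, identifiability, Jacobian, Kronecker quiver, matrix pencil

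## 1 | INTRODUCTION

Let $\mathcal A\in\mathbb R^{l\times m\times n}$ and $\mathcal B\in\mathbb R^{l\times p\times q}$ be tensors with slices $A_i$ and $B_i$. The subject of this paper is the problem

$$\min_{X,Y}\|\mathcal A\cdot(X,Y)_{2,3}-\mathcal B\|,\qquad x_{11}=1,\tag{1}$$

where $X\in\mathbb R^{m\times p}$, $Y\in\mathbb R^{n\times q}$, the norm is the Frobenius norm, and $\mathcal A\cdot(X,Y)_{2,3}$ has slices $X^TA_iY$. The constraint, which may be put on any nonzero entry, excludes the rescalings $(\theta X,Y/\theta)$.

Eldén and Ahmadi-Asl [1] developed perturbation theory and Gauss–Newton-type methods for the vector case $p=q=1$, and proposed to adapt the methods to (1). Their theory concerns overdetermined problems, and it requires that the Jacobian has full column rank once a single column is deleted. This leads to a question. Is one constraint still enough when the unknowns are matrices and the problem is merely overdetermined?

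There are $lpq$ equations and $mp+nq-1$ unknowns, so (1) is overdetermined if

$$l\ \ge\ \frac mq+\frac np .\tag{2}$$

This allows very few slices. For $m=n=200$ and $p=q=50$, eight are enough. However, the 2500 equations from one slice share their coefficients and cannot be treated as independent measurements.

Our main result is that the count is nevertheless correct, apart from one family. Fix $X$ and $Y$ of full column rank, let $\mathcal B=\mathcal A\cdot(X,Y)_{2,3}$, and exclude the case $l=2$, $m=n=p=q\ge2$. Then the following holds for almost every $\mathcal A$.

- Under (2), the solution is unique up to scaling (Theorem 1).
- The Jacobian has rank $\min(lpq,\,mp+nq-1)$, whether or not (2) holds (Theorem 2).
- Under (2), every sufficiently small perturbation of (1) has exactly one global minimizer (Theorem 3).

Theorem 4 gives the corresponding uniqueness result for any number of unknown matrices, under a condition on their sizes.

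Problem (1) is the bilinear regression model of Hoff [2]. The identifiability argument given there applies when the slices span all $m\times n$ matrices, which requires $l\ge mn$. For statistical estimators, see [3,4]. Identifiability in the vector case is studied in the work of Kech and Krahmer [5]. Gesmundo et al. [6] prove that a point on a variety of dimension $d$ is identified by $d+1$ generic scalar measurements from any irreducible family not contained in a hyperplane. With one measurement per slice, this gives uniqueness for $l\ge mp+nq$. Theorem 1 lowers that bound by the factor $pq$.

For square unknowns, $m=p$ and $n=q$, uniqueness means that $(A_1,\dots,A_l)$, as a representation of the generalized Kronecker quiver, has only scalar endomorphisms. This case follows from the work of Kac [7]. The same number $p/q+q/p$ appears in maximum likelihood estimation of Kronecker covariances [8,9]. We know of no sharp uniqueness result for general rectangular unknowns.

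The null space of the Jacobian is a space of homomorphisms between two quiver representations. For independent general representations, such spaces are studied by Schofield [10,11] and by Coskun et al. [12, Theorem 1.7]. The part of Theorem 2 where (2) fails is close to these results, and we prove it by Schofield's method. Under (2) they do not apply: our two representations share the block $\mathcal B$, and they have a nonzero homomorphism that an independent pair would not have.

Section 2 collects three dimension counts. Uniqueness is proved in Section 3, where the main step is to bound the Jordan chains of a second solution by expansion properties of the slices. Section 4 treats the Jacobian and perturbed data, and Section 5 treats more than two unknowns.

### 1.1 | Notation

Unless otherwise stated, $X$ and $Y$ are fixed and have full column rank. We put

$$a=m-p,\quad c=n-q,\quad \mu=\frac mq,\quad \nu=\frac np,\quad g=lpq-mp-nq,\quad \gamma=\frac g{pq}=l-\mu-\nu .$$

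The problem is *overdetermined* if $g\ge0$, *square* if $g=-1$, and *underdetermined* if $g\le-2$. It is *exceptional* if $l=2$ and $m=n=p=q\ge2$.

A *solution* is a pair $(X',Y')$ with

$$X'^TA_iY'=X^TA_iY,\qquad i=1,\dots,l.\tag{3}$$

It is *trivial* if it equals $(\theta X,Y/\theta)$ for some $\theta\neq0$.

Dimensions are counted over $\mathbb C$, and complex solutions are allowed. A property holds for *generic* $\mathcal A$ if it holds outside a proper algebraic subset, which may depend on $X$ and $Y$. It then holds for almost every real tensor.

A change of bases in modes 2 and 3 preserves genericity, so in proofs we may assume

$$X=\begin{pmatrix}I_p\\0\end{pmatrix},\qquad Y=\begin{pmatrix}I_q\\0\end{pmatrix}.$$

We write $M_i=A_iY$ and $N_i=A_i^TX$. For generic $\mathcal A$, each of the tuples $(M_i)$ and $(N_i)$ is generic, but the two are not independent.

## 2 | PENCIL CONCEPTS AND DIMENSION COUNTS

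We repeatedly use the following principle. If a constructible family of linear subspaces of codimension $b$ has dimension less than $b$, then a generic point lies in none of them.

The first lemma is the standard necessary condition for subrepresentations [10]. Its reading as an expansion property is taken from the work of Reineke [13].

**Lemma 1.** *Consider a constructible family, of dimension at most $f$, of $D$-dimensional subspaces of $\mathbb C^p$. Let $N_1,\dots,N_l\in\mathbb C^{n\times p}$ be generic. If $F$ belongs to the family and $\sum_iN_iF$ lies in a subspace of dimension $w$, then*

$$(lD-w)(n-w)\le f.$$

*For the family of all $D$-dimensional subspaces, $f=D(p-D)$.*

*Proof.* The two subspaces depend on at most $f+w(n-w)$ parameters, and the inclusion imposes $lD(n-w)$ independent linear conditions. □

For a candidate solution, partition

$$X'=\begin{pmatrix}R\\U\end{pmatrix},\qquad Y'=\begin{pmatrix}Q\\V\end{pmatrix},\qquad R\in\mathbb C^{p\times p},\quad Q\in\mathbb C^{q\times q}.$$

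Let $F$ be the largest $R$-invariant subspace of $\ker U$, and let $R_0$ be the restriction of $R$ to $F$. We call $R_0$ the *regular part* of $X'$, since it represents the regular part of the pencil $X'-\sigma X$. Define $G\subset\mathbb C^q$ and $Q_0$ from $Y'$ in the same way. If $X'$ and $Y'$ have full column rank, then $R_0$ and $Q_0$ are nonsingular.

For $\sigma\ne0$ and $s\ge0$, put

$$F_s=\ker(R_0-\sigma I)^s,\qquad G_s=\ker(Q_0-\sigma^{-1}I)^s,\qquad D_s=\dim F_s,\qquad E_s=\dim G_s.$$

The differences $d_s=D_s-D_{s-1}$ and $e_s=E_s-E_{s-1}$ are the *Weyr characteristics*. They are nonincreasing in $s$ and eventually zero. We write $d_s(\sigma)$ and $e_s(\sigma)$ when needed.

The next lemma is a special case of the codimension counts of Demmel and Edelman [14].

**Lemma 2.** *Prescribe $t$ nonzero Weyr characteristics. The matrices $X'$ whose regular part has $t$ distinct eigenvalues with these characteristics, and possibly further eigenvalues, form a set of codimension at least*

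$$\sum_\sigma\Big(\sum_jd_j(d_j+a)-1\Big),$$

*where the outer sum is over the $t$ eigenvalues.*

*Proof.* Let $D$ be the dimension of the sum of the $t$ generalized eigenspaces. This subspace depends on $D(p-D)$ parameters. The restriction of $R$ to it depends on $D^2-\sum_{\sigma,j}d_j^2+t$ parameters, and $X'$ on a complement depends on $m(p-D)$. The total is $mp-aD-\sum_{\sigma,j}d_j^2+t$. □

**Lemma 3.** *Let $X'$ and $Y'$ have full column rank. Then*

$$K=\{W\in\mathbb C^{p\times q}:\ XWY^T=X'WY'^T\}$$

*is the fixed space of $R_0\otimes Q_0$ in $F\otimes G$, and its dimension is*

$$k=\sum_\sigma\sum_jd_j(\sigma)e_j(\sigma).\tag{4}$$

*The tensors satisfying (3) form a subspace of codimension $l(pq-k)$.*

*Proof.* By the rank assumption, $W\in K$ if and only if $UW=0$, $WV^T=0$, and $W=RWQ^T$. The last equation gives $\operatorname{range}W\subset R\operatorname{range}W$, and equality follows by comparing dimensions. Hence $\operatorname{range}W\subset F$, and likewise $\operatorname{range}W^T\subset G$. This proves the first claim.

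Equation (4) is Frobenius' formula for the number of independent solutions of $R_0^{-1}W=WQ_0^T$; see chapter VIII of [15]. Finally, $K$ is the null space of the transpose of the map $A_i\mapsto X^TA_iY-X'^TA_iY'$, so this map has rank $pq-k$. □

## 3 | UNIQUENESS OF THE SOLUTION

In this section $g\ge0$. We disregard the case $m=n=1$, where uniqueness is obvious.

Since $lq>p$, the matrix $(B_1\ \cdots\ B_l)$ has rank $p$ for generic $\mathcal A$. Therefore $X'$ has full column rank in every solution, and similarly so has $Y'$.

Call $\sigma$ a *common eigenvalue* of $(X',Y')$ if $d_1(\sigma)e_1(\sigma)>0$. For such $\sigma$, put

$$k_\sigma=\sum_jd_je_j,\qquad b_\sigma=\sum_j\big(d_j(d_j+a)+e_j(e_j+c)\big).$$

The *type* of a pair is its list of Weyr characteristics at the common eigenvalues. There are finitely many types. By Lemma 2, the pairs of one type depend on at most $mp+nq-1-\sum_\sigma(b_\sigma-1)$ parameters, modulo scaling. Comparing with the codimension in Lemma 3, we find that for generic $\mathcal A$ every solution satisfies

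$$\sum_{\sigma\ \mathrm{common}}(lk_\sigma-b_\sigma+1)\ \ge\ g+1.\tag{5}$$

In particular, every solution has a common eigenvalue.

### 3.1 | Preliminary examples

In the exceptional case, there are $2p^2$ equations and $2p^2-1$ unknowns. Take $X=Y=I$. Generically, $C=A_1^{-1}A_2$ has distinct eigenvalues. Every nonsingular $Y'$ that commutes with $C$ gives a solution, with $X'^T=A_1Y'^{-1}A_1^{-1}$. These solutions form a family of dimension $p$. The linearized equations $S^TA_i+A_iT=0$ likewise reduce to $TC=CT$. Thus the Jacobian has nullity $p$, and one constraint is not enough.

Next, let $l=4$, $(m,n)=(3,7)$, and $(p,q)=(2,6)$, so that $g=0$. A single simple common eigenvalue has $k_\sigma=1$ and $b_\sigma=4$, and (5) is satisfied. Counting parameters alone therefore does not exclude nontrivial solutions. We will show that such types can occur only if $(M_i)$ or $(N_i)$ is not generic.

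### 3.2 | Jordan chains and expansion

We give an upper and a lower bound for the same dimension. The first uses the chains that define the Wong sequences of a pencil [16].

**Lemma 4.** *Let $(X',Y')$ be a solution of full column rank. For every $\sigma\neq0$ and $s\ge1$,*

$$\dim\sum_iN_iF_s\le E_s+sc,\qquad \dim\sum_iM_iG_s\le D_s+sa.$$

*Proof.* After rescaling the solution, we may assume $\sigma=1$. Put $Z=Y'-Y$ and $\mathcal W_s=\sum_iN_iF_s$. For $v\in F$ we have $X'v=XRv$, so the transpose of (3) gives $Y'^TN_iRv=Y^TN_iv$. Equivalently,

$$Z^TN_iRv=Y^TN_i(I-R)v.$$

Since $RF_s=F_s$ and $(I-R)F_s\subset F_{s-1}$, we get $Z^T\mathcal W_s\subset Y^T\mathcal W_{s-1}$. Every vector in $\mathcal W_s$ is therefore the last member $z_s$ of a solution of

$$Z^Tz_j=Y^Tz_{j-1},\qquad j=1,\dots,s,\qquad z_0=0.\tag{6}$$

This system has $sq$ equations and $sn$ unknowns. Its transpose is $Zy_j=Yy_{j+1}$ with $y_{s+1}=0$, that is,

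$$Vy_j=0,\qquad y_{j+1}=(Q-I)y_j,\qquad j=1,\dots,s.$$

A solution of the transposed system is determined by $y_1$. Its members span a $Q$-invariant subspace of $\ker V$, so the admissible $y_1$ are exactly the vectors in $G_s$. Hence (6) has nullity $sn-(sq-E_s)=E_s+sc$. The second inequality is symmetric. □

**Lemma 5.** *Let the problem be overdetermined and not exceptional, and let $\mathcal A$ be generic. For a subspace $L\subset\mathbb C^p$ of dimension $D>0$, put $w=\dim\sum_iN_iL$.*

*(i) We have $w\ge\nu D$, with strict inequality if $D<p$. The same holds for the $M_i$, with $\mu,q$ in place of $\nu,p$.*

*(ii) If $c\ge1$, $\gamma p<1$, and $D\le p/2$, then $w>(\nu+\gamma)D$.*

*Proof.* We have $(l-\nu)\nu\ge\mu\nu\ge1$. Equality throughout would give $a=c=0$ and $l=p/q+q/p$. This number is an integer only for $p=q$, and then $l=2$, a case we have excluded. Thus $(l-\nu)\nu>1$.

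If $D<p$ and $w\le\nu D$, then

$$(lD-w)(n-w)\ge(l-\nu)\nu\,D(p-D)>D(p-D),$$

contrary to Lemma 1. If $D=p$, then Lemma 1 and $lp>n$ give $w=n$. This proves (i).

For (ii), suppose $w\le(\nu+\gamma)D$. Then $lD-w\ge\mu D$. Moreover, $\nu-\gamma>(n-1)/p\ge q/p$, so

$$n-w\ge\nu(p-D)-\gamma D\ge(\nu-\gamma)(p-D)>\frac qp(p-D).$$

The product $(lD-w)(n-w)$ exceeds $(m/p)D(p-D)$, again contrary to Lemma 1. □

### 3.3 | The uniqueness theorem

**Theorem 1.** *Let $X$ and $Y$ have full column rank, and assume that (2) holds and that the problem is not exceptional. Then, for generic $\mathcal A$, every real or complex solution of (3) is of the form $(\theta X,Y/\theta)$.*

*Proof.* Suppose that $(X',Y')$ is a nontrivial solution. It satisfies (5) and has $t\ge1$ common eigenvalues. At each of them, Lemmas 4 and 5(i) give

$$E_s+sc\ge\nu D_s,\qquad D_s+sa\ge\mu E_s,\qquad s\ge1.\tag{7}$$

The first inequality is strict unless $D_s=p$, and the second is strict unless $E_s=q$. Note that $d_1=p$ and $e_1=q$ would make the solution trivial.

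If $a=c=0$, then $\mu\nu=1$, and both inequalities for $s=1$ must be equalities. This gives $d_1=p$ and $e_1=q$, a contradiction. By symmetry, we may therefore assume $c\ge1$.

For any number $u$, summation by parts gives

$$b_\sigma-(\mu+u)k_\sigma=\sum_s(d_s-d_{s+1})(D_s+sa-\mu E_s)+\sum_s(e_s-e_{s+1})(E_s+sc-uD_s).\tag{8}$$

Take $u=\nu$. All terms are nonnegative by (7), and we claim that they do not all vanish. Let $s$ and $s'$ be the last indices with $e_s>0$ and $d_{s'}>0$. If the corresponding terms vanish, then $D_s=p$, $E_s+sc=n$, and $E_{s'}=q$. As $E_s\ge E_{s'}$, we get $E_s=q$ and $(s-1)c=0$. Thus $s=1$, $d_1=p$, and $e_1=q$, which is impossible. Consequently,

$$lk_\sigma-b_\sigma<\gamma k_\sigma\tag{9}$$

at every common eigenvalue. We now distinguish two cases.

Assume first that $\gamma p\ge1$. Since $e_1(\sigma)\le q-t+1$ for each common eigenvalue, (4) gives $k\le p(q-t+1)$. By (9), the left-hand side of (5) is less than

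$$\gamma k+t\le g-\gamma p(t-1)+t\le g+1,$$

which contradicts (5).

Assume instead that $\gamma p<1$. If $\sum_jd_j(\sigma)\le p/2$, then Lemmas 4 and 5(ii) give $E_s+sc>(\nu+\gamma)D_s$ for all $s\ge1$. With $u=\nu+\gamma$ in (8), we obtain $b_\sigma>lk_\sigma$. Both sides are integers, so this eigenvalue contributes at most zero to (5).

At most one eigenvalue has $\sum_jd_j(\sigma)>p/2$. By (9), it contributes less than $\gamma pq+1=g+1$. Again (5) fails. □

For rank-deficient matrices, the ranks take the place of the numbers of columns.

**Corollary 1.** *Let $X$ and $Y$ have any numbers of columns, and let $p,q\ge1$ now denote their ranks. If (2) holds and $(l,m,n,p,q)$ is not exceptional, then the conclusion of Theorem 1 holds.*

*Proof.* After nonsingular column transformations, $X=(X_0\ \ 0)$ and $Y=(Y_0\ \ 0)$, where $X_0$ and $Y_0$ have full column rank. Partition a solution accordingly as $(X_0'\ \ X_1')$ and $(Y_0'\ \ Y_1')$. By Theorem 1, we may rescale so that $X_0'=X_0$ and $Y_0'=Y_0$. Then $X_1'^T(A_1Y_0\ \cdots\ A_lY_0)=0$. The matrix in parentheses is generic and $lq>m$, so $X_1'=0$. Similarly, $Y_1'=0$. □

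Thus solutions of higher rank are identified from fewer slices.

## 4 | THE JACOBIAN AND THE PERTURBED PROBLEM

The Jacobian of the residual at $(X,Y)$ is the operator

$$J(S,T)=\big(S^TM_i+N_i^TT\big)_{i=1}^l,\qquad S\in\mathbb C^{m\times p},\quad T\in\mathbb C^{n\times q}.$$

Its null space always contains $(X,-Y)$. We let $\bar J$ denote $J$ without the column that belongs to the constrained entry.

**Theorem 2.** *Let $X$ and $Y$ have full column rank, and let $l\ge1$ be arbitrary. For generic $\mathcal A$,*

$$\operatorname{rank}J=\min(lpq,\ mp+nq-1),$$

*unless the problem is exceptional, in which case the rank is $2p^2-p$.*

*Proof.* The exceptional case was treated in Section 3.1, and the case $g\le-1$ is proved in Appendix A.

Let $g\ge0$. The triples $(\mathcal A,X',Y')$ at which the Jacobian attains its largest rank form a nonempty Zariski open set. This set is invariant under changes of bases in modes 2 and 3, which act transitively on pairs of full column rank. Hence it contains $(\mathcal A,X,Y)$ for generic $\mathcal A$.

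By the constant rank theorem, the solutions of (3) near $(X,Y)$ then form a manifold whose dimension is the nullity of $J$. By Theorem 1, this dimension is one. □

In the underdetermined case $J$ is onto, so the real solutions near $(X,Y)$ form a manifold of dimension $-g\ge2$. Suppose that $m,n,p,q$ are not all equal and that $pq$ does not divide $mp+nq-1$, so that no $l$ gives a square problem. Then the least number of slices for generic uniqueness is exactly $\lceil m/q+n/p\rceil$.

For noisy data, uniqueness and full rank are not quite sufficient, since a sequence escaping to infinity could have a smaller residual than every point near $(X,Y)$. The next theorem excludes this.

**Theorem 3.** *Let the assumptions of Theorem 1 hold, with $X,Y$ real, $x_{11}=1$, and $\mathcal B=\mathcal A\cdot(X,Y)_{2,3}$. For generic real $\mathcal A$, there is a neighborhood of $(\mathcal A,\mathcal B)$ in which (1) has exactly one global minimizer. The minimizer depends analytically on the data. At the minimizer, $\bar J$ has full column rank and the Hessian of the squared residual norm is positive definite.*

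*Proof.* The products $Z=X'\otimes Y'$ form a closed irreducible complex cone of dimension $\Lambda=mp+nq-1$. The model depends linearly on $Z$, and we denote it by $\mathcal A\cdot Z$. The graph $\{(\mathcal A,Z,\mathcal A\cdot Z)\}$ is irreducible of dimension $lmn+\Lambda$.

Take the closure of this graph, with $Z$ ranging over the projective closure of the cone. The added points form a set of smaller dimension. Forgetting $Z$ maps them onto an algebraic set $\Omega$ of data pairs, with $\dim\Omega<lmn+\Lambda$. The set $\Omega$ consists of all limits of sequences $(\mathcal A_j,\mathcal A_j\cdot Z_j)$ with $\|Z_j\|\to\infty$.

By Theorem 2, the image of $(\mathcal A,Z)\mapsto(\mathcal A,\mathcal A\cdot Z)$ has dimension $lmn+\Lambda$. The preimage of $\Omega$ is therefore a proper algebraic subset, and it is invariant under changes of bases. Hence $(\mathcal A,\mathcal B)\notin\Omega$ for generic $\mathcal A$.

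Now let the data tend to $(\mathcal A,\mathcal B)$, and consider feasible points whose residuals tend to zero. Their products $Z_j$ are bounded, and so they converge to $X\otimes Y$ by Theorem 1. Because of the constraint, the points themselves converge to $(X,Y)$. Thus, given a closed ball around $(X,Y)$ in the feasible set, and data close enough to $(\mathcal A,\mathcal B)$, all feasible points that fit at least as well as $(X,Y)$ lie in the interior of the ball.

The null vector $(X,-Y)$ is nonzero in the constrained entry, so $\bar J$ has full column rank. The unperturbed Hessian $2\bar J^T\bar J$ is therefore positive definite. Both properties persist on a small ball for nearby data. The objective is then strictly convex on that ball, which gives existence and uniqueness. Analyticity follows from the implicit function theorem. □

When the columns of the unknowns are stacked, (1) becomes a structured instance of the vector problem. Theorem 3 verifies for it the rank and definiteness hypotheses of the perturbation theory in section 4 of [1].

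## 5 | MORE THAN TWO UNKNOWN MATRICES

The multilinear regression model of Hoff [2] is

$$\mathcal B=\mathcal A\cdot(X_1,\dots,X_r)_{2,\dots,r+1},\qquad \mathcal A\in\mathbb R^{l\times m_1\times\dots\times m_r},\quad X_\alpha\in\mathbb R^{m_\alpha\times p_\alpha}.\tag{10}$$

Put

$$P=\prod_\alpha p_\alpha,\qquad \Pi=\sum_\alpha p_\alpha^2,\qquad \Lambda=\sum_\alpha m_\alpha p_\alpha-r+1.$$

There are $lP$ equations, and $\Lambda$ unknowns remain after $r-1$ scaling constraints.

**Theorem 4.** *Let the $X_\alpha$ have full column rank, and assume*

$$lP>\Lambda\qquad\text{and}\qquad lP\ge4\Pi.$$

*Then, for generic $\mathcal A$, the only solutions of (10) are $(\theta_1X_1,\dots,\theta_rX_r)$ with $\prod_\alpha\theta_\alpha=1$, and the Jacobian has nullity $r-1$.*

The proof is in Appendix B. It estimates fixed spaces through eigenvalue multiplicities, a standard device in the theory of generic stabilizers [17]. When all $X_\alpha$ are square, the question belongs to that theory; see [18] for its use in statistics.

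For $lP<\Lambda$, the constant rank theorem shows that uniqueness fails generically. The second assumption follows from the first if $m_\alpha>4p_\alpha$ for all $\alpha$. If all $p_\alpha=p$, it reads $lp^{r-2}\ge4r$, whatever the $m_\alpha$ are.

In contrast to the bilinear case with $m,n\ge 2$, a single slice may now suffice. For $12\le p\le m$, three $m\times p$ matrices of full column rank are determined up to scaling by their product with one generic $m\times m\times m$ tensor if and only if $p^2\ge3m$.

## 6 | CONCLUSIONS AND FUTURE WORK

For generic tensors and solutions of full column rank, one linear constraint makes the overdetermined matrix problem well posed near exact data. The only exception is two square slices with square unknowns of order at least two.

Three questions are not settled here.

- For square problems, Theorem 2 shows that the constrained solution is isolated, but we have not counted the solutions. For $p=q=1$ there are $\binom{m+n-2}{m-1}$ complex ones, the degree of the Segre variety, so Theorem 1 does not extend to $g=-1$ in general.
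- We have not classified the exceptions for $r\ge3$ when $lP<4\Pi$.
- The results are qualitative. They bound neither the condition number of $\bar J$ nor the size of the neighborhood in Theorem 3, and they do not show that an iterative method finds the solution from an arbitrary starting point.

## REFERENCES

1. Eldén L, Ahmadi-Asl S. Solving bilinear tensor least squares problems and application to Hammerstein identification. Numer Linear Algebra Appl. 2018;e2226.
2. Hoff PD. Multilinear tensor regression for longitudinal relational data. Ann Appl Stat. 2015;9:1169–1193.
3. Bettache N, Butucea C. Two-sided matrix regression. arXiv:2303.04694.
4. Chen YJ, Tang M. Regression for matrix-valued data via Kronecker products factorization. arXiv:2404.19220.
5. Kech M, Krahmer F. Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems. arXiv:1603.07316.
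6. Gesmundo F, Grosdos A, Uschmajew A. Identifiability through special linear measurements. arXiv:2505.24328.
7. Kac VG. Infinite root systems, representations of graphs and invariant theory. Invent Math. 1980;56:57–92.
8. Drton M, Kuriki S, Hoff P. Existence and uniqueness of the Kronecker covariance MLE. arXiv:2003.06024.
9. Derksen H, Makam V. Maximum likelihood estimation for matrix normal models via quiver representations. SIAM J Appl Algebra Geom. 2021;5:338–365.
10. Schofield A. General representations of quivers. Proc London Math Soc. 1992;65:46–64.
11. Schofield A. Birational classification of moduli spaces of representations of quivers. arXiv:math/9911014.
12. Coskun I, Huizenga J, Kopper J. The cohomology of general tensor products of vector bundles on the projective plane. arXiv:2008.10695.
13. Reineke M. Dimension expanders via quiver representations. arXiv:2202.07334.
14. Demmel JW, Edelman A. The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms. Linear Algebra Appl. 1995;230:61–87.
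15. Gantmacher FR. The theory of matrices. Vol. 1. New York, NY: Chelsea; 1959.
16. Wong KT. The eigenvalue problem λTx + Sx. J Differ Equ. 1974;16:270–280.
17. Guralnick RM, Lawther R. Generic stabilizers in actions of simple algebraic groups I: modules and first Grassmannian varieties. Mem Amer Math Soc. 2024.
18. Derksen H, Makam V, Walter M. Maximum likelihood estimation for tensor normal models via castling transforms. Forum Math Sigma. 2022;10:e50.

## APPENDIX A: PROOF OF THEOREM 2 FOR $g\le-1$

We use Schofield's idea of considering the rank of a general homomorphism [10]. For *independent* tuples $M_i\in\mathbb C^{m\times q}$ and $N_i\in\mathbb C^{n\times p}$, define

$$\mathcal L(S,T)=(S^TM_i-N_i^TT)_{i=1}^l.$$

Let $\varepsilon\ge0$ be the generic codimension of its range. The generic nullity is then $\varepsilon-g\ge1$.

Choose a nonempty Zariski open set of tuples on which this nullity is attained and on which Lemma 1 holds for both $(M_i)$ and $(N_i)$. The null spaces form a vector bundle over this set, and the bundle is irreducible. Let $(d,e)\neq(0,0)$ be the ranks of $(S,T)$ at its generic point, and put $d'=p-d$ and $e'=q-e$.

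The pairs $(S,T)$ with these ranks have codimension $d'(d'+a)+e'(e'+c)$. For a fixed such pair, $\mathcal L(S,T)=0$ imposes $l(pq-d'e')$ independent conditions on the tuples. Comparing with the dimension of the bundle, we get

$$0\le\varepsilon\le ld'e'-d'(d'+a)-e'(e'+c).\tag{A1}$$

Suppose that $d'e'>0$. The $M_i$ map $\ker T$, of dimension $e'$, into $\ker S^T$, of dimension $d'+a$. Lemma 1 gives $(le'-d'-a)d\le e'e$, while (A1) gives $le'-d'-a\ge e'(e'+c)/d'$. Combining these, and arguing symmetrically with the $N_i$, we obtain

$$d(e'+c)\le ed',\qquad e(d'+a)\le de'.$$

It follows that $de'=ed'$ and $dc=ea=0$. Thus $d$ and $e$ are both positive, $a=c=0$, and $(p,q)$ is proportional to $(d',e')$. Now (A1) implies $g=lpq-p^2-q^2\ge0$, a contradiction.

Hence $d'e'=0$, and (A1) forces $d'=e'=\varepsilon=0$. So there are tuples for which $\mathcal L$ is onto and has a null vector $(S,T)$ with both matrices of full column rank.

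After changes of bases, $(S,T)=(X,Y)$. The equations $X^TM_i=N_i^TY$ then say that $M_i$ and $N_i^T$ have the same leading $p\times q$ block. They are therefore the first $q$ columns and the first $p$ rows of a matrix $A_i$. For this tensor, $J(S,T)=\mathcal L(S,-T)$ is onto. Hence $J$ is onto for generic $\mathcal A$. □

## APPENDIX B: PROOF OF THEOREM 4

We use induction on $r$. For $r=1$ the system is linear, with a generic $l\times m_1$ matrix and $l>m_1$. Let $r\ge2$, normalize the $X_\alpha$ as in Section 1.1, and put $a_\alpha=m_\alpha-p_\alpha$.

Consider a solution $(X_1',\dots,X_r')$. Since $lP\ge p_\alpha^2$, the matricization of $\mathcal B$ in the mode of $X_\alpha$ has rank $p_\alpha$. Hence each $X_\alpha'$ has full column rank.

If some $X_\alpha'$ is a multiple of $X_\alpha$, rescale so that they are equal, and merge the first $p_\alpha$ indices of that mode with the slice index. This preserves $lP$ and increases neither $\Lambda$ nor $\Pi$, so the induction hypothesis applies. It remains to exclude solutions in which no $X'_\alpha$ is a multiple of $X_\alpha$.

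**The count.** Let $R_\alpha$ be the regular part of $X_\alpha'$, acting on a space $F_\alpha$ of dimension $D_\alpha$. Apply Lemma 3 to each $X_\alpha'$ and the Kronecker product of the others. It shows that the null space of $\bigotimes X_\alpha-\bigotimes X'_\alpha$ lies in $\bigotimes F_\alpha$, and so equals the fixed space of $\bigotimes R_\alpha$.

Let $k$ be the dimension of this space. The solution imposes $l(P-k)$ conditions on $\mathcal A$. Since $\Lambda<lP$, generically we must have $k>0$.

Let $\delta_\alpha$ be the largest geometric multiplicity of an eigenvalue of $R_\alpha$, so that $1\le\delta_\alpha<p_\alpha$. Let $\varphi_\alpha$ be the bound of Lemma 2, summed over all eigenvalues of $R_\alpha$. Then

$$\varphi_\alpha\ge a_\alpha D_\alpha+\delta_\alpha^2-1.\tag{B1}$$

Fix $k$ and all Weyr characteristics. The lines spanned by the $X'_\alpha$ depend on at most $\Lambda-1-\sum\varphi_\alpha$ parameters. For given lines, only finitely many products $\bigotimes X'_\alpha$ have $k>0$. With $\omega=lP-\Lambda+1\ge2$, every solution for generic $\mathcal A$ therefore satisfies

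$$\Delta:=\sum_\alpha\varphi_\alpha+\omega-lk\le0.$$

We show that in fact $\Delta>0$.

**A first estimate.** Put $z_\alpha=p_\alpha/\delta_\alpha-1$, and number the modes so that $z_1$ is the largest. Let $E$ be the largest geometric multiplicity of an eigenvalue of $Q=R_2\otimes\dots\otimes R_r$, and put

$$P_1=P/p_1,\qquad z=P_1/E-1,\qquad \kappa=k/P,\qquad \zeta=\min(z_1,1).$$

By Frobenius' formula, an eigenspace of a Kronecker product of two nonsingular matrices has dimension at most the largest geometric multiplicity of one factor times the order of the other. Hence, for $\alpha\ge2$,

$$z\ge z_\alpha,\qquad D_1\ge\kappa p_1(1+z),\qquad D_\alpha\ge\kappa p_\alpha(1+z_1),\qquad 1\ge\kappa(1+z_1).\tag{B2}$$

In particular, $\kappa p_\alpha/\delta_\alpha\le1$ for every $\alpha$, and so

$$\kappa(p_\alpha^2-1)-(\delta_\alpha^2-1)\le\kappa\Big(p_\alpha^2-1-\frac{p_\alpha}{\delta_\alpha}(\delta_\alpha^2-1)\Big)=\kappa z_\alpha(p_\alpha\delta_\alpha+1)\le\kappa z_\alpha p_\alpha^2.$$

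The left-hand side is also at most $\kappa p_\alpha^2$, and hence at most $\kappa\zeta p_\alpha^2$.

Since $lP=\sum(m_\alpha p_\alpha-1)+\omega$, we can write

$$\Delta=\sum_\alpha\big(\varphi_\alpha-\kappa(m_\alpha p_\alpha-1)\big)+(1-\kappa)\omega.$$

With (B1) and (B2), this gives

$$\frac\Delta\kappa\ge z\,a_1p_1+z_1(H-a_1p_1)-\zeta\Pi,\qquad H:=\sum_\alpha a_\alpha p_\alpha+\omega=lP-\Pi+r>3\Pi.$$

The right-hand side is positive if $z\ge\zeta/3$, and also if $H-a_1p_1>\Pi$.

**The remaining case.** We now have

$$z<\zeta/3,\qquad a_1p_1\ge H-\Pi>lP/2.$$

In particular, $E>3P_1/4$. Let $\Gamma$ be the eigenspace of $Q$ of dimension $E$, let $1/\sigma_0$ be its eigenvalue, and put $d=\dim\ker(R_1-\sigma_0I)$, so that $0\le d\le\delta_1$.

In Frobenius' formula for $R_1$ and $Q$, one term of $k$ is $dE$. In every other term, the Weyr number of $Q$ is at most $P_1-E<a_1/l$. Therefore

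$$\varphi_1\ge d(d+a_1)-1+l(k-dE).\tag{B3}$$

Regard the slices as matrices with $m_1$ rows, and put $M_i=A_i(X_2\otimes\dots\otimes X_r)$. For $v\in\Gamma$, the equations give $(X_1'-\sigma_0X_1)^TM_iv=0$. Thus $\sum_iM_i\Gamma$ lies in a subspace of dimension $d+a_1$.

The subspace $\Gamma$ is determined by the pairs $(F_\alpha,R_\alpha)$, $\alpha\ge2$, with each $R_\alpha$ taken up to a scalar. By the count in the proof of Lemma 2, such a pair depends on at most $p_\alpha^2-\delta_\alpha^2$ parameters. Since $z_\alpha\le z<\zeta/3$, the subspace $\Gamma$ belongs to a family of dimension at most

$$f=\sum_{\alpha\ge2}(p_\alpha^2-\delta_\alpha^2)=\sum_{\alpha\ge2}\delta_\alpha^2z_\alpha(2+z_\alpha)\le\frac79z_1\sum_{\alpha\ge2}\delta_\alpha^2.$$

Lemma 1 gives $(lE-d-a_1)(p_1-d)\le f$. As $d/(p_1-d)\le1/z_1$, it follows that $d(d+a_1)\ge ldE-f/z_1$. Inserting this in (B3), we get

$$\varphi_1\ge lk-1-\frac79\sum_{\alpha\ge2}\delta_\alpha^2.$$

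For $\alpha\ge2$ we have $\delta_\alpha\ge1/z_\alpha>3$, so (B1) gives $\varphi_\alpha\ge\delta_\alpha^2-1\ge\frac79\delta_\alpha^2$. Hence $\Delta\ge\omega-1>0$, and uniqueness is proved.

The nullity of the Jacobian follows from the constant rank theorem, as in the proof of Theorem 2. □
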